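# Sharp Limits on How Far Rehearsal Can Slow SGD-Induced Drift in a Two-Layer Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling noise makes the hidden representations of a linear autoencoder drift during online learning. Pashakhanloo and Koulakov found that a frequent stimulus drifts more slowly than the others. We determine how far this protection can be pushed. We take standard Gaussian background stimuli, fix the dimension and the weight decay, and let the learning rate $\eta$ tend to zero. Between background samples we allow a bounded number of rehearsals of one stimulus, which carry no weight decay.

For schedules chosen without seeing the stimuli, we find the exact optimum. With $\nu$ rehearsals per sample, the drift rate is at least $\eta^3d^*(\nu)$, where $d^*$ is explicit and decays no faster than $1/\nu$. Even spacing, at one rate or at two successive rates, attains this bound. Periodic bouts lasting of order $1/\eta$ samples raise the drift rate to at least order $\eta^2$.

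Schedules that respond to the state of the network can do far better. To hold the representation within a fixed angle over many drift times, a rehearsal frequency of $c\,\eta^{3/2}/\sqrt{\log(1/\eta)}$ is asymptotically necessary and sufficient, and we compute $c$. Our analysis also corrects the earlier formula for a frequent stimulus.

## 1 Introduction

Odor responses in the piriform cortex change over weeks, and they change less when the odor is presented regularly (Schoonover et al., 2021). Pashakhanloo and Koulakov (2023), cited below as PK, reproduced both observations in a two-layer linear autoencoder trained by stochastic gradient descent (SGD). They derived a rotational diffusion of order $\eta^3$ per step. They also derived a lower rate for a stimulus that is mixed at random into a Gaussian background.

Related models attribute drift to synaptic noise (Qin et al., 2023) or to task-irrelevant stimuli (Pashakhanloo, 2025). Morales et al. (2024) showed, in a spiking network and a reduced model, that more frequent presentations counteract drift caused by synaptic fluctuations. Si and Qin (2026) found that replay stabilizes representations in sequentially trained networks. These studies evaluate particular protocols. To our knowledge, no bound over all schedules is known for SGD-induced drift.

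Here we ask how much stability a given number of rehearsals can buy in the PK network. The answer depends on whether the schedule can see the network. A blind schedule can lower the diffusion constant, but at any fixed rehearsal rate the representation still decorrelates in order $\eta^{-3}$ steps (Theorem 3.1). A timed schedule can confine the representation with a vanishing rehearsal frequency (Theorem 4.1). Both theorems give a lower bound and a construction with matching constants. Along the way we show that, in high dimension and at small weight decay, the relative drift rate of a very frequent stimulus tends to zero. The PK formula gives $1/8$ (Corollary 3.2).

## 2 Model and Theory

We first define the schedules (Section 2.1). We then separate rotations from the other degrees of freedom (Section 2.2) and compute the drift under even spacing (Section 2.3). All proofs are in the appendices.

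### 2.1 Neural network model

The network is $\hat y=WUx$, with $U\in\mathbb R^{p\times n}$, $W\in\mathbb R^{n\times p}$ and $p\ge n\ge2$. For $\theta=(W,U)$ and $n\times n$ matrices $X,Y$, define

$$V^Y(\theta)=(YU^T,\;W^TY),\qquad F_X(\theta)=V^{(I-WU)X}(\theta).$$

Thus $F_{xx^T}$ is the negative gradient of $\frac12|x-WUx|^2$.

Fix $\gamma\in(0,1)$, $\omega=1-\gamma$ and an integer $K\ge1$. The rehearsed stimulus is $a=e_1$, and $A=aa^T$. Round $t$ has two parts:

1. $k_t\in\{0,\dots,K\}$ rehearsals, each of the form $\theta\leftarrow\theta+\eta F_A(\theta)$.
2. One background step $\theta\leftarrow\theta+\eta(F_{X_t}(\theta)-\gamma\theta)$, where $X_t=x_tx_t^T$ and the $x_t\sim\mathcal N(0,I)$ are independent.

Without rehearsals this is the Gaussian model of PK. We apply weight decay once per round so that all schedules encode the background equally well. Otherwise one could freeze $a$ by presenting nothing else and forgetting the background.

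Training starts on the manifold of solutions, $U_0=W_0^T$ and $W_0W_0^T=\omega I$. A schedule is *blind* if $(k_t)$ is deterministic. It is *timed* if $k_t$ may depend on $x_0,\dots,x_{t-1}$ and on independent randomness. Schedules may depend on $\eta$. We write

$$\vartheta_t=\angle(U_ta,U_0a),\qquad C_N=\mathbb E\cos\vartheta_N,\qquad B_N=\sum_{t<N}k_t .$$

Unless stated otherwise, limits are taken as $\eta\to0$ with $n,\gamma,K,T$ fixed and $N=\lfloor T\eta^{-3}\rfloor$.

### 2.2 Learning dynamics near the manifold

The rows of $W$ and $U^T$ stay in their initial span, so we may take $p=n$ and $W_0=U_0=\sqrt\omega I$. Hidden rotations $\theta\cdot R=(WR,R^TU)$ commute with both updates.

Let $S=(W+U^T)/2$. The *frame* $Q$ is the orthogonal polar factor of $S$, and the *shape* is $z=\theta\cdot Q^T$. The next shape and the rotation $Q_{t+1}Q_t^T$ depend only on $(z_t,k_t,X_t)$.

In the time $\tau=\eta t$, the averaged dynamics are

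$$\dot\theta=F_\Sigma(\theta)-\gamma\theta,\qquad \Sigma=I+k(\tau)A. \tag{1}$$

They preserve the *base segment*, which consists of the points $\bar z(m)=(\Lambda,\Lambda)$ with $\Lambda^2=\operatorname{diag}(m,\omega,\dots,\omega)$ and $m\in[\omega,1]$. On this segment,

$$\dot m=2m\,[s(1-m)-\gamma],\qquad s=1+k. \tag{2}$$

We write $\Lambda^2=\operatorname{diag}(\omega_i)$, $\Sigma=\operatorname{diag}(s_i)$, $y_i=s_i(1-\omega_i)$ and $\mu=m+\omega$. The indices $b,c$ range over $2,\dots,n$. Let $P=WU$ and $J=W^TW-UU^T$.

**Lemma 2.1** (Linearization). *Along (1), $\dot J=-2\gamma J$. Linearize (1) about a solution of (2), with a symmetric input perturbation $\Sigma\to\Sigma+\xi$, and put $\zeta=\Lambda^{-1}\delta P\Lambda^{-1}$. If $\delta J=0$, then*

$$\dot\zeta_{ij}=-(\omega_i+\omega_j)s_j\zeta_{ij}+c_{ij}(\zeta_{ji}-\zeta_{ij})+\frac{(\omega_i+\omega_j)(1-\omega_i)}{\sqrt{\omega_i\omega_j}}\,\xi_{ij}, \tag{3}$$

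*where $c_{ij}=(y_i\omega_j+y_j\omega_i)/(\omega_i+\omega_j)\ge0$. Put $u_b=\zeta_{1b}$ and $v_b=\zeta_{b1}$. To first order, the angular velocity $\Omega=\dot QQ^T$ satisfies $\Omega_{bc}=0$ and*

$$\Omega_{1b}=r\Big\{k\,[(1-m)u_b+\gamma v_b]-\frac{(m-\omega)(1-m+\gamma)}{\sqrt{m\omega}}\,\xi_{1b}\Big\},\qquad r=\frac{\sqrt{m\omega}}{2(\sqrt m+\sqrt\omega)^2}. \tag{4}$$

The fluctuations $u$ and $v$ have size $\sqrt\eta$. By (4), a single rehearsal therefore rotates the frame by an angle of order $\eta^{3/2}$, in a direction set by the current fluctuation. A blind schedule cannot choose this direction, but a timed schedule can.

### 2.3 Drift under even spacing

The *even schedule* of rate $\nu\in[0,K]$ is $k_t=\lfloor(t+1)\nu\rfloor-\lfloor t\nu\rfloor$. For this rate put

$$s=1+\nu,\quad \beta=1/s,\quad m=1-\gamma\beta,\quad \kappa_1=\mu(1+s)+2\gamma,\quad \kappa_2=2\mu s,$$

and define

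$$G(\lambda)=\frac{(1+\beta)^2(\kappa_2+\lambda\kappa_1)+16}{\kappa_1(\kappa_2+\lambda\kappa_1+\lambda^2)},\qquad d(\nu)=(n-1)\frac{\gamma^4m\omega}{4\mu^2}\big[nG(2\omega)+2\beta^2G(2ms)\big]. \tag{5}$$

**Proposition 2.2** (Even spacing). *Under the even schedule,*

$$\mathbb EQ_N\to\operatorname{diag}\big(e^{-Td(\nu)},e^{-Td_b(\nu)},\dots,e^{-Td_b(\nu)}\big)$$

*for a constant $d_b(\nu)\ge d(\nu)$. In particular, $C_N\to e^{-Td(\nu)}$.*

At $\nu=0$ we recover the PK value $d(0)=(n-1)(n+2)\gamma^4/(16\omega)$. As $\nu\to\infty$,

$$\nu\,d(\nu)\to \frac{n(n-1)\gamma^4\omega}{4(1+\omega)^3}.$$

## 3 Drift Under Blind Rehearsal

Let $d^*$ be the largest convex nonincreasing function on $[0,K]$ that lies below $d$.

**Theorem 3.1** (Blind schedules).

*(i) Every blind schedule with $B_N\le\nu N$ satisfies*

$$\limsup|C_N|\le e^{-Td^*(\nu)}.$$

*Moreover, $d^*(\nu)\ge c/(1+\nu)$ for some $c=c(n,\gamma)>0$ that does not depend on $K$.*

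*(ii) The bound is attained by running at most two even schedules in succession. There is an absolute constant $\gamma_*>0$ such that $d^*=d$ for $\gamma\le\gamma_*$. In that case a single even schedule is optimal.*

*(iii) Let $\kappa$ be a periodic step function with values in $\{0,\dots,K\}$ that is not almost everywhere constant, and let $k_t=\kappa(\eta t)$. There is $c'>0$ such that, already at $N=\lfloor T\eta^{-2}\rfloor$, we have $\limsup|C_N|\le e^{-c'T}$.*

Uneven rehearsal makes $m$ vary by order one. This variation couples to fluctuations of size $\sqrt\eta$ and produces diffusion of order $\eta^2$. The main step of the proof shows that no schedule can cancel this effect. A competitive schedule must therefore have a locally constant rate, and convexity then gives the bound. Part (iii) shows that massed rehearsal can be much worse than no rehearsal.

The same calculation applies to the exact model of PK.

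**Corollary 3.2** (Random mixture). *Suppose each step presents $a$ with probability $\alpha<1$ and a standard Gaussian otherwise. Let every step use learning rate $\eta_0$ and weight decay $\gamma_0<1-\alpha$, and start on the manifold of solutions. As $\eta_0\to0$, the mean self-similarities of $a$ and of $e_2$ after $\lfloor T\eta_0^{-3}\rfloor$ steps converge to $e^{-TD_a}$ and $e^{-TD_b}$. With $\beta=1-\alpha$,*

$$\lim_{\gamma_0\to0}\lim_{n\to\infty}\frac{D_a}{D_b}=\frac\beta2+\frac{\beta^2}4+\frac{\beta^2}{(1+\beta)^2}.$$

In the same regime PK obtain $\frac18\big[1+3\beta+2\beta^2+4\beta^2/(1+\beta)\big]$. The two expressions agree to first order in $\alpha$, and they differ by about 8% at $\alpha=1/2$. As $\alpha\to1$, they tend to $0$ and $1/8$ respectively. PK add the variances of successive tangential steps. This omits the rotation that occurs while a fluctuation relaxes, which partly undoes the step that created the fluctuation.

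## 4 Drift Under Timed Rehearsal

Fix $\phi\in(0,\pi)$. We say that a family of schedules *confines* $a$ if $\mathbb P(\max_{t\le N}\vartheta_t\le\phi)\to1$. Define

$$\chi(\phi)=\frac{\sin^{n-2}\phi}{\int_0^\phi\sin^{n-2}y\,dy},\qquad c_\phi=\frac{(n+2)\gamma^2}{4\sqrt{3\omega}}\,\chi(\phi),\qquad \nu_\eta=\frac{\eta^{3/2}}{\sqrt{\log(1/\eta)}} .$$

Here $\chi(\phi)$ is the ratio of perimeter to volume of a spherical cap of radius $\phi$.

**Theorem 4.1** (Timed schedules).

*(i) Every timed schedule that confines $a$ satisfies*

$$\liminf\frac{\mathbb EB_N}{N\nu_\eta}\ge c_\phi-\frac{4\pi\sqrt\omega}{\sqrt3\,\gamma^2\,T}.$$

*(ii) For every $\varepsilon>0$ there is a timed schedule with $k_t\in\{0,1\}$ that confines $a$ and satisfies*

$$\limsup\frac{\mathbb EB_N}{N\nu_\eta}\le c_\phi+\varepsilon .$$

*(iii) If $\mathbb EB_N=o(N\nu_\eta)$, then $C_N\to e^{-Td(0)}$, exactly as without rehearsal.*

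As $T$ grows, the minimal rehearsal frequency is thus asymptotically $c_\phi\nu_\eta$. The schedule in (ii) waits until the representation is near the edge of the cap. It then rehearses only when the reconstruction error of $a$ has an unusually large component in a suitable direction. It can afford to wait for events of probability about $\eta^{3/2}$. These lie $\sqrt{3\log(1/\eta)}$ standard deviations from the mean, which explains the logarithm and the factor $\sqrt3$.

## 5 Discussion

In this network, frequency alone gives limited protection. The best blind schedule gains at most a factor of order $1+\nu$, and bouts on the time scale of relaxation accelerate the drift. With feedback, rehearsal changes from a way of damping fluctuations into a way of steering, and a vanishing frequency suffices.

Several tools come from earlier work. The asymptotic frame used in the proofs is the limit map of Katzenberger (1991), which Li et al. (2022) applied to SGD. The balance law for $J$ is standard (Arora et al., 2018). Rotation produced by a cycle of shape changes is a classical geometric effect (Guichardet, 1984). The variance bound uses Hoeffding's (1948) projections. Pushing only at a boundary is the familiar solution of singular control problems (Beneš et al., 1980).

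Our results are asymptotic, and we have not tested them by simulation. They assume a linear network, an isotropic Gaussian background and a fixed bound $K$. The optimal timed schedule also uses the current displacement of the representation. We do not know how well a rule can do without this information.

# Appendix

**Conventions.** Put $L=\log(1/\eta)$, $\ell=\lceil L^2/\eta\rceil$ and $\xi_t=X_t-I$. The notation $\tilde O$ hides constants and powers of $L$. A quantity is *negligible* if it is $O(\eta^M)$ for every $M$.

Pathwise estimates hold outside an event of negligible probability. In conditional expectations we truncate at $|x_t|\le L$ and stop at the first failure of such an estimate. The truncation preserves rotational symmetry and changes moments negligibly. The $\sigma$-field $\mathcal F_t$ contains $x_0,\dots,x_{t-1}$ and the randomness of the schedule.

We write $\xi_t=\sum_i\xi_t^iE_i$, where the $E_i$ are the matrices $\sqrt2\,e_je_j^T$ and $e_je_{j'}^T+e_{j'}e_j^T$ for $j<j'$. The variables $\xi_t^i$ are orthonormal. Subscripts $s$ and $a$ on a matrix denote its symmetric and antisymmetric parts.

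## A Dynamics Near the Manifold

### A.1 Linearization (Proof of Lemma 2.1)

Put $Y=(I-P)\Sigma$. Direct differentiation gives $\dot J=-2\gamma J$ and

$$\dot P=YU^TU+WW^TY-2\gamma P.$$

When $J=0$, we have $(U^TU)^2=P^TP$ and $(WW^T)^2=PP^T$. Hence

$$\delta(U^TU)_{ij}=\frac{\omega_i\delta P_{ij}+\omega_j\delta P_{ji}}{\omega_i+\omega_j},\qquad \delta(WW^T)_{ij}=\frac{\omega_j\delta P_{ij}+\omega_i\delta P_{ji}}{\omega_i+\omega_j}.$$

Also $\delta Y_{ij}=-s_j\delta P_{ij}+(1-\omega_i)\xi_{ij}$. Substitution yields

$$\delta\dot P_{ij}=(\omega_i+\omega_j)\delta Y_{ij}+(y_i+y_j-2\gamma)\delta P_{ij}+c_{ij}(\delta P_{ji}-\delta P_{ij}).$$

Since $y_i+y_j-2\gamma$ is the derivative of $\log\sqrt{\omega_i\omega_j}$, this is (3).

For the frame, put $S_-=(W-U^T)/2$. Then $\dot S=Y_sS-Y_aS_--\gamma S$. At $Q=I$ we have $S\Omega+\Omega S=\dot S-\dot S^T$. On the base segment $Y_a=S_-=0$, and $\delta P_s=\Lambda\,\delta S+\delta S\,\Lambda$. To first order this gives

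$$(\sqrt{\omega_i}+\sqrt{\omega_j})^2\,\Omega_{ij}=(\omega_j-\omega_i)(\delta Y_s)_{ij}+(y_i-y_j)(\delta P_s)_{ij}.$$

Inserting $\delta Y$ gives (4) and $\Omega_{bc}=0$. ∎

In particular, the pair $(u_b,v_b)$ solves

$$\frac{d}{d\tau}\binom{u_b}{v_b}=-H\binom{u_b}{v_b}+\frac{\mu}{\sqrt{m\omega}}\binom{1-m}{\gamma}\xi_{1b},\qquad H=\begin{pmatrix}\mu+c_{1b}&-c_{1b}\\-c_{1b}&\mu s+c_{1b}\end{pmatrix}. \tag{6}$$

### A.2 Tracking and forgetting

Call an input sequence *typical* if every sum of $j$ consecutive $\xi_t$ has norm at most $L^4\sqrt j$. By Bernstein's inequality, our inputs satisfy this with $L^3$ in place of $L^4$. They therefore remain typical when one or two of the $\xi_t$ are scaled by factors in $[0,1]$.

**Lemma A.1.** *Let the input be typical and let $(k_t)$ be arbitrary. Let $m\in[\omega,1]$ solve (2) with $k(\tau)=k_{\lfloor\tau/\eta\rfloor}$. There are constants $\varepsilon_0,c>0$ such that the following hold whenever $\varepsilon:=|z_{t_0}-\bar z(m(\eta t_0))|\le\varepsilon_0$.*

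*(a) $|z_t-\bar z(m(\eta t))|\le O(\varepsilon e^{-c\eta(t-t_0)})+\tilde O(\sqrt\eta)$.*

*(b) The first two derivatives of $z_t$ with respect to $z_{t_0}$ are $O(e^{-c\eta(t-t_0)})$.*

*(c) For bounded $\eta(t-t_0)$, the map $\theta_{t_0}\mapsto\theta_t$ is $\tilde O(\sqrt\eta)$-close in $C^2$ to the flow $\varphi_{\eta t_0,\eta t}$ of (1).*

*Proof.* One round is an Euler step of (1) plus $\eta F_{\xi_t}(\theta_t)+\tilde O(\eta^2)$. Summation by parts bounds the sum of these extra terms over $O(1/\eta)$ rounds by $\tilde O(\sqrt\eta)$. The same holds for the first two variational equations. Gronwall's inequality, applied to the averaged field, proves (c) as long as the averaged trajectory stays bounded.

Near the base segment, $(P,QJQ^T)$ are coordinates for the shape. Indeed, $\delta P=0$ forces $(\delta W,\delta U)=(\Lambda M,-M\Lambda)$ for some $M$, and then $\delta J=0$ forces $M$ to be skew. By Lemma 2.1, $\delta J$ decays at rate $2\gamma$. By (3), $|\zeta|$ decays at rate at least $2\omega$, up to a forcing of size $O(|\delta J|)$.

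Hence there is a fixed time over which the linearized shape flow contracts by a factor $1/4$, uniformly in $k$. For small $\varepsilon_0$ and $\eta$, the discrete map over that time contracts the $\varepsilon_0$-ball by a factor $1/2$. It maps the center to within $\tilde O(\sqrt\eta)$ of the next center. Iteration and the chain rule give (a) and (b). The same argument for the averaged flow gives the boundedness needed in (c). ∎

The lemma is pathwise, so it also applies to timed schedules. Along the actual trajectory, $z_t=\bar z(m(\eta t))+\tilde O(\sqrt\eta)$. The frame moves by $\tilde O(\sqrt\eta)$ in any $\tilde O(1/\eta)$ rounds, because it is constant along solutions on the base segment. The direction of $U_ta$ is $Q_t^Ta+\tilde O(\sqrt\eta)$. Finally, $J_{t+1}=(1-2\eta\gamma)J_t+\tilde O(\eta^2)$ gives $J_t=\tilde O(\eta)$.

We define the *asymptotic frame* of (1) by

$$\Pi_\tau(\theta)=\lim_{\tau'\to\infty}Q(\varphi_{\tau,\tau'}\theta).$$

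The contraction above makes derivatives of every order converge exponentially. So $\Pi_\tau$ is smooth near the orbit of the base trajectory, and it equals $Q$ on that orbit. For constant $k$ we write $\Pi$, which is defined near the orbit of the whole base segment.

## B Derivation of the Diffusion Coefficients

### B.1 Second-order response

Fix $k\equiv\nu$, and let $\bar z$ be the equilibrium shape, with $m=1-\gamma\beta$. For an equivariant vector field $V$, the matrix $\Gamma(V)=D\Pi[V]\,\Pi^T$ is skew and depends only on the shape.

Equation (1) is now a gradient flow. The kernel of its Hessian at $\bar z$ is the tangent space $\{(\Lambda\Phi,-\Phi\Lambda):\Phi\text{ skew}\}$ of the orbit. Hence $\Gamma(V)(\bar z)$ is the matrix $\Phi$ obtained by projecting $V$ orthogonally onto that space.

Each $V^Y$ is the gradient of the invariant function $\operatorname{tr}(Y^TP)$, so $\Gamma(V^Y)(\bar z)=0$. Let $\mathcal B(Z,Y)$ be the derivative of $\Gamma(V^Y)$ at $\bar z$ in the direction $V^Z$. This bilinear form has two properties.

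First, its antisymmetric part is $\mathcal A(Z,Y)=\frac12\Gamma([V^Z,V^Y])(\bar z)$. The bracket has components $\delta W=(YZ^T-ZY^T)\Lambda$ and $\delta U^T=(Y^TZ-Z^TY)\Lambda$. Projecting gives

$$\mathcal A(Z,Y)_{ij}=\frac{\sqrt{\omega_i\omega_j}}{\omega_i+\omega_j}\big([Y_s,Z_s]-[Y_a,Z_a]\big)_{ij}. \tag{7}$$

Second, on $\{J=0\}$ the fields $V^Y$ span the tangent directions orthogonal to the orbits. There the right side of (1) equals $V^{Y(\theta)}$ for a smooth $Y(\theta)$ with $Y(\bar z)=0$. By (3), the derivative of $Y$ along $V^Z$ is $-\mathcal HZ$, where

$$(\mathcal HZ)_{ij}=(\omega_i+\omega_j)s_jZ_{ij}+\gamma(Z_{ij}-Z_{ji}).$$

Since $\Pi$ is constant along the flow, expanding $\Gamma(V^{Y(\theta)})=0$ to second order gives $\mathcal B(Z,\mathcal HZ)=0$.

Put $\sigma=\gamma\Sigma^{-1}$, so that $F_\xi(\bar z)=V^{\sigma\xi}(\bar z)$, and define

$$2\mathcal D=\int_0^\infty\sum_{i,i'}\mathcal B(e^{-\tau\mathcal H}\sigma E_i,\sigma E_{i'})^{\otimes2}\,d\tau. \tag{8}$$

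Let $Z$ be the stationary solution of $dZ=-\mathcal HZ\,d\tau+\sigma\,d\Xi$, where $\Xi$ is a Brownian motion with the covariance of $\xi_t$. By the second property, $\int\mathcal B(Z,dZ)$ is a martingale, and its covariance rate is $2\mathcal D$. The symmetric part of $\mathcal B$ contributes only boundary terms and a deterministic term. Thus $2\mathcal D$ is also the asymptotic covariance rate of $\int\mathcal A(Z,dZ)$.

Symmetry under sign changes of the coordinates makes distinct entries above the diagonal uncorrelated. We denote their variance rates by $2D_{ij}$.

### B.2 Evaluation

Put $\bar u_j=(Z_{1j}+Z_{j1})/2$ for $j\ge2$. The lower block of $Z$ is symmetric, so (7) gives

$$\mathcal A(Z,dZ)_{1b}=\frac{\sqrt{m\omega}}\mu\Big[\bar u_b\,dZ_{11}-Z_{11}\,d\bar u_b+\sum_{j\ge2}(Z_{jb}\,d\bar u_j-\bar u_j\,dZ_{jb})\Big]. \tag{9}$$

This is a sum of uncorrelated stochastic areas of independent processes. The process $Z_{jb}$ has relaxation rate $2\omega$ and noise variance $\gamma^2(1+\delta_{jb})$. The process $Z_{11}$ has rate $2ms$ and noise variance $2\gamma^2\beta^2$.

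The pair $\mathbf z_j=(Z_{1j},Z_{j1})$ has drift matrix $H$, with $c_{1j}=\gamma$, and noise vector $\gamma\mathbf n$, where $\mathbf n=(\beta,1)$. Using $\mu+\gamma(1+\beta)=2$, we find $\operatorname{tr}H=\kappa_1$ and $\det H=\kappa_2$. The spectral density of $\bar u_j$ at frequency $f$ is

$$\frac{\gamma^2}4\,\frac{(1+\beta)^2f^2+16}{(f^2+l_1^2)(f^2+l_2^2)},$$

where $l_1\le l_2$ are the eigenvalues of $H$.

The area of two independent stationary processes with spectral densities $S_1,S_2$ has variance rate $\frac2\pi\int_{\mathbb R} f^2S_1S_2\,df$. A residue calculation gives

$$\frac1\pi\int_{\mathbb R}\frac{f^2\,[(1+\beta)^2f^2+16]}{(f^2+\lambda^2)(f^2+l_1^2)(f^2+l_2^2)}\,df=G(\lambda). \tag{10}$$

Therefore $(n-1)D_{1b}=d(\nu)$.

For $b\ne c$, equation (7) gives

$$\mathcal A(Z,dZ)_{bc}=\tfrac12\sum_{j\ge2}(Z_{jc}\,dZ_{bj}-Z_{bj}\,dZ_{jc})+\tfrac14(\mathbf z_c\cdot d\mathbf z_b-\mathbf z_b\cdot d\mathbf z_c).$$

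The drift terms cancel in both parts, and the two martingales are orthogonal. Hence

$$\frac{16D_{bc}}{\gamma^4}=\frac{n+1}\omega+\int_0^\infty(\mathbf n^Te^{-\tau H}\mathbf n)^2\,d\tau. \tag{11}$$

We now show that $D_{1b}\le D_{bc}$. We have $l_1\ge\mu$, and the test vector $(1,-1)$ gives $l_2\ge\mu+2\gamma\ge2$. So (10) yields $G(\lambda)\le4/(\lambda+\mu)$, and

$$16D_{1b}/\gamma^4\le n/\omega+4\beta^2/\mu .$$

By Jensen's inequality, the integral in (11) is at least $|\mathbf n|^6/(2\mathbf n^TH\mathbf n)$. Here $|\mathbf n|^6\ge8\beta^3$. Since $\gamma(1-\beta)=m-\omega\le\mu$,

$$\mathbf n^TH\mathbf n=\mu(\beta^2+s)+\gamma(1-\beta)^2\le2\mu/\beta .$$

Together with $1/\omega\ge2/\mu$, this gives

$$16D_{bc}/\gamma^4\ge n/\omega+2(1+\beta^4)/\mu\ge n/\omega+4\beta^2/\mu.$$

Consequently $d_b:=D_{1b}+(n-2)D_{bc}\ge d$.

### B.3 Convergence (Proof of Proposition 2.2)

Put $\varrho_t=\lfloor t\nu\rfloor-t\nu$ and $\hat\theta_t=\theta_t-\eta\varrho_tF_A(\theta_t)$. Since $k_t-\nu=\varrho_{t+1}-\varrho_t$, the point $\hat\theta_t$ makes an Euler step of (1) with $k\equiv\nu$, plus $\eta F_{\xi_t}+\tilde O(\eta^2)$.

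Let $\hat z_t$ be its shape and let $\Pi_t=\Pi(\hat\theta_t)=Q_t+\tilde O(\sqrt\eta)$. Then $\Pi_{t+1}=e^{\Omega_t}\Pi_t$, where

$$\Omega_t=\eta\,\Gamma(F_{\xi_t})(\hat z_t)+\eta^2R_t(\hat z_t,X_t). \tag{12}$$

The remainder $R_t$ and its derivative in the shape are $\tilde O(1)$.

We discard the first $3\ell$ rounds, which move the frame by $\tilde O(\sqrt\eta)$. Afterwards $\hat z_t=\bar z+\tilde O(\sqrt\eta)$. Linearizing the shape recursion leaves a martingale difference of size $\tilde O(\eta^{3/2})$ and a term of size $\tilde O(\eta^2)$. By Azuma's inequality, $\hat z_t$ is within $\tilde O(\eta)$ of the shape of $\bar z+V^{Z_t}$, where

$$Z_t=\eta\sum_{j=1}^{\ell}e^{-\eta j\mathcal H}\sigma\xi_{t-j}.$$

Hence $\Omega_t=\eta\mathcal B(Z_t,\sigma\xi_t)+\tilde O(\eta^2)=\tilde O(\eta^{3/2})$.

Let $\upsilon_t$ be an entry of either $\mathbb E[\Omega_t|\mathcal F_t]$ or $\mathbb E[\Omega_t^{\otimes2}|\mathcal F_t]-2\eta^3\mathcal D$. We claim that

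$$\upsilon_t=\tilde O(\eta^{5/2}),\qquad \mathbb E[\upsilon_t|\mathcal F_{t-\ell}]=\tilde O(\eta^{7/2}). \tag{13}$$

For the second moment, this follows from the expansion of $\Omega_t$ and (8).

For the first moment, note that the dynamics commute with conjugation by diagonal sign matrices. The skew matrix $\mathbb E R_t(\bar z,X)$ is invariant under these conjugations, so it vanishes. This gives the first bound. By Lemma A.1(b), restarting the shape from $\bar z$ at time $t-\ell$ changes $\hat z_t$ negligibly. The restarted shape has a sign-invariant law, which gives the second bound.

Let $g$ be a smooth function on $O(n)$. In $\sum_tg(\Pi_t)\upsilon_t$, replace $\Pi_t$ by $\Pi_{t-\ell}$, center each term given $\mathcal F_{t-\ell}$, and split the sum into residue classes modulo $\ell$. Each class is a martingale. Azuma's inequality gives, uniformly in the upper limit of summation,

$$\sum_tg(\Pi_t)\upsilon_t=\tilde O(\sqrt\eta)+\tilde O(\eta^{5/2})\sum_t|\Pi_t-\Pi_{t-\ell}|. \tag{14}$$

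Azuma's inequality and (13) also give $|\Pi_t-\Pi_{t-\ell}|=\tilde O(\eta)$. So the right side of (14) is $\tilde O(\sqrt\eta)$.

A second-order Taylor expansion now shows that, for smooth $f$,

$$f(\Pi_t)-f(\Pi_0)-\eta^3\sum_{t'<t}\sum_{i<j}D_{ij}\,\partial_{ij}^2f(\Pi_{t'})$$

is a martingale up to an error $\tilde O(\sqrt\eta)$. Here $\partial_{ij}$ is differentiation along left multiplication by the rotations of the $(i,j)$ plane. Taking $f$ to be a matrix entry proves the proposition. ∎

### B.4 Random mixture (Proof of Corollary 3.2)

Put $s=1/(1-\alpha)$, $\eta=\eta_0/s$, $\gamma=s\gamma_0$ and $X_t=sx_tx_t^T$. Each PK step is then a background step with $\mathbb EX_t=\Sigma=I+(s-1)A$. Lemma A.1 and Sections B.1 and B.3 apply with $\xi_t=X_t-\Sigma$ and $\varrho_t=0$. Only the covariance of $\xi_t$ changes.

Its off-diagonal entries now have variance $s$ and are uncorrelated with the other entries. The covariances of the diagonal entries do not depend on $n$. In (9) and in the formula for $\mathcal A_{bc}$, all but a bounded number of terms therefore have their variance multiplied by $s^2$. The remaining terms contribute $O(1)$ as $n\to\infty$. Thus

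$$D_{1b}=ns^2\gamma^4\frac{m\omega}{4\mu^2}G(2\omega)+O(1),\qquad D_{bc}=\frac{ns^2\gamma^4}{16\omega}+O(1).$$

The ratio $D_a/D_b$ tends to $4m\omega^2G(2\omega)/\mu^2$. At $\gamma=0$ this equals the stated expression. ∎

## C Lower Bound for Blind Schedules (Proof of Theorem 3.1)

### C.1 Response kernels

Let $\mathcal K$ be the set of measurable controls $k:\mathbb R\to[0,K]$, with the compact and metrizable weak-* topology. Each control determines a unique solution $m:\mathbb R\to[\omega,1]$ of (2), because $1/m$ satisfies a stable linear equation. Write $\bar\theta_\tau=\bar z(m(\tau))$, and for $\tau<\tau'$ define

$$g_1(\tau)[E]=(D\Pi_\tau[F_E])(\bar\theta_\tau),$$

$$g_2(\tau,\tau')[E,E']=\frac d{d\epsilon}\Big|_{\epsilon=0}(D\Pi_{\tau'}[F_{E'}])\big(\varphi_{\tau,\tau'}(\bar\theta_\tau+\epsilon F_E(\bar\theta_\tau))\big).$$

For $\tau_0>0$ set

$$I_1(k)=\min_{|e|=1}\sum_i|g_1(0)[E_i]e|^2,\qquad I_2^{\tau_0}(k)=\min_{|e|=1}\int_0^{\tau_0}\sum_{i,i'}|g_2(0,\tau)[E_i,E_{i'}]e|^2\,d\tau .$$

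Equation (1) is affine in $k$. By the Arzelà–Ascoli theorem and uniqueness, its flow and the derivatives of its flow on bounded intervals depend continuously on $k\in\mathcal K$. The tails are uniformly exponentially small, so $I_1$ and $I_2^{\tau_0}$ are continuous.

For a constant control $k\equiv\nu$, we have $g_2(0,\tau)[E,E']=\mathcal B(e^{-\tau\mathcal H}\sigma E,\sigma E')$. By (8) and $d_b\ge d$,

$$I_2^{\tau_0}\uparrow2d(\nu)\quad\text{as }\tau_0\to\infty. \tag{15}$$

**Lemma C.1** (No cancellation). *If $I_1$ vanishes on every time shift of $k$, then $k$ is almost everywhere constant.*

*Proof.* By Lemma 2.1,

$$g_1(\tau)[e_1e_b^T+e_be_1^T]=g(\tau)(e_1e_b^T-e_be_1^T)$$

for a scalar $g$ that does not depend on $b$. Hence $I_1\ge g(0)^2$, and the hypothesis gives $g\equiv0$.

Let $\psi^0$ be the bounded solution of $\dot\psi^0=H\psi^0-kr\,(1-m,\gamma)^T$. By (4) and (6), a perturbation $(u_b,v_b)$ causes a total future rotation $\psi^0\cdot(u_b,v_b)$.

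Put $\rho=r(m-\omega)/\mu$ and $\psi=\psi^0-\rho\,(1,1)^T$. Adding the direct term of (4) gives

$$g=\frac\mu{\sqrt{m\omega}}\big[(1-m)\psi_1+\gamma\psi_2\big].$$

From (2), $H(1,1)^T=\mu(1,s)^T$ and the identity $r/(2m)+d\rho/dm=\omega/(2\mu^2)$, we obtain

$$\dot\psi=H\psi-\frac{\omega\dot m}{2\mu^2}\binom11 .$$

Since $g\equiv0$, the difference $\psi_-=\psi_1-\psi_2$ determines $\psi$ and satisfies

$$\dot\psi_-=\Big[\mu\,\frac{\gamma+s(1-m)}{\gamma+1-m}+2c_{1b}\Big]\psi_- .$$

The bracket is at least $2\omega$, and $\psi_-$ is bounded. Hence $\psi_-\equiv0$, so $\psi\equiv0$ and $\dot m=0$. By (2), $k$ is constant. ∎

### C.2 Decorrelation over independent segments

Cut time into segments, each consisting of $\lceil L^3/\eta\rceil$ *free* rounds followed by $\ell$ *buffer* rounds. Let $\mathcal G$ be generated by the inputs in all the buffers.

For each segment, compute its initial shape by restarting from the base trajectory at the beginning of the preceding buffer. Let $R$ be the resulting rotation over the segment. By Lemma A.1(b), the product of these rotations differs negligibly from $Q_N$. Given $\mathcal G$, the rotations are independent. The last, incomplete segment contributes a factor of norm at most one.

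For a unit vector $e$, we have $|\mathbb E[Re|\mathcal G]|^2=1-\operatorname{Var}(Re|\mathcal G)$, where Var denotes total variance. Therefore

$$|C_N|\le\|\mathbb EQ_N\|+o(1)\le\mathbb E\exp\Big(-\frac12\sum_{\text{segments}}\min_{|e|=1}\operatorname{Var}(Re|\mathcal G)\Big)+o(1). \tag{16}$$

Fix a segment, and normalize its initial frame to $I$. Let $t<t'\le t+\tau_0/\eta$ be free rounds. Uniformly over schedules and typical inputs,

$$\partial_{X_t}R=\eta\,(g_1(\eta t)+o(1)),\qquad \partial_{X_t}\partial_{X_{t'}}R=\eta^2(g_2(\eta t,\eta t')+o(1)). \tag{17}$$

To see this, note that $\theta_t=\bar\theta_{\eta t}+\tilde O(\sqrt\eta)$ and that $\partial_{X_t}\theta_{t+1}[E]=\eta F_E(\theta_t)+O(\eta^2)$. Lemma A.1(c) identifies the first two derivatives of the evolution over any bounded time. By Lemma A.1(b), the rotation accumulated after a further time $\tau_1$ has derivatives $O(e^{-c\tau_1})$, and this rotation is itself $I+\tilde O(\sqrt\eta)$. At least $\ell$ rounds remain in the segment, so we may let $\tau_1\to\infty$ after $\eta\to0$.

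Given $\mathcal G$, the variables $\xi_t^i$ and $\xi_t^i\xi_{t'}^{i'}$, for free $t<t'$, are centered and orthonormal. To compute their inner products with $R$, we may subtract from $R$ any term that does not depend on $X_t$, or on $X_{t'}$ in the second case. Thus we may replace $R$ by its first or mixed difference between $\xi=0$ and the sampled values. Integrating (17) shows that the inner products are $\eta(g_1[E_i]+o(1))$ and $\eta^2(g_2[E_i,E_{i'}]+o(1))$.

Let $\Theta_\eta$ be the empirical distribution of the shifts of $k$ by $\eta t$, for $t<N$, where $k$ is extended by zero. The buffers occupy a vanishing fraction of the rounds. Bessel's inequality and (16) give, for every fixed $M$ and $\tau_0$,

$$|C_N|\le\exp\Big(-\frac T2\int(MI_1+I_2^{\tau_0})\,d\Theta_\eta\Big)+o(1). \tag{18}$$

Here we used $\eta^2\ge M\eta^3$ to weaken the first-order terms.

### C.3 Summary of the proof

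**Part (i).** Pass to a subsequence that realizes the limit superior and along which $\Theta_\eta\to\Theta$. The measure $\Theta$ is shift invariant, and its mean rehearsal rate is at most $\nu$.

If $\int I_1\,d\Theta>0$, letting $M\to\infty$ in (18) gives $C_N\to0$. Otherwise, by invariance and continuity, $I_1$ vanishes on all shifts of $\Theta$-almost every $k$. By Lemma C.1, $\Theta$ is then supported on constant controls. Letting $\tau_0\to\infty$ and using (15) gives

$$\limsup|C_N|\le\exp\Big(-T\int d(k)\,d\Theta\Big)\le e^{-Td^*(\nu)},$$

where the last step is Jensen's inequality.

Finally, $(1+\nu)d(\nu)$ is positive and has a positive limit at infinity. So $d(\nu)\ge c/(1+\nu)$. This minorant is convex and decreasing, so it also bounds $d^*$.

**Part (ii).** We can write $d^*(\nu)=\lambda d(\nu_1)+(1-\lambda)d(\nu_2)$ with $\lambda\nu_1+(1-\lambda)\nu_2\le\nu$. Run the two even schedules for fractions $\lambda$ and $1-\lambda$ of the rounds. Section B.3 applies to each phase, and the two decay factors multiply.

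For small $\gamma$, consider $\tilde d=16d/(n(n-1)\gamma^4)$. It is a smooth function of $(\beta,\gamma,2/n)$ on $[0,1]\times[0,\frac12]\times[0,1]$. At $\gamma=0$ it equals

$$\frac1{2s}+\frac1{4s^2}+\frac1{(1+s)^2}+\frac2{ns^2}\Big[\frac1{4s}+\frac1{2s^2}+\frac1{s(1+s)^2}\Big].$$

Every term is convex and decreasing in $s$. We have $\partial_s\tilde d=-\beta^2\partial_\beta\tilde d$ and $\partial_s^2\tilde d=\beta^3\partial_\beta^2(\beta\tilde d)$. The first term of the display therefore gives $\partial_\beta\tilde d\ge\frac12$ and $\partial_\beta^2(\beta\tilde d)\ge1$ at $\gamma=0$. By compactness, both quantities stay positive for $\gamma\le\gamma_*$. Then $d$ is convex and decreasing, so $d^*=d$.

**Part (iii).** Now $\Theta_\eta$ converges to the uniform distribution $\Theta$ on the shifts of $\kappa$. By Lemma C.1, $c':=\frac12\int I_1\,d\Theta>0$. Keeping only the first-order terms in (16), with their full weight $\eta^2$, gives $|C_N|\le e^{-c'T}+o(1)$. ∎

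## D Optimal Timed Schedules (Proof of Theorem 4.1)

In this section $\Pi$ is the asymptotic frame for $k\equiv0$. Put $\Pi_t=\Pi(\theta_t)$ and $q_t=\Pi_t^Ta$. The direction of $U_ta$ is $q_t+\tilde O(\sqrt\eta)$.

Define $u_t,v_t\in a^\perp$ from the entries of $P_t$ as in Lemma 2.1, with $m=m(\eta t)$. Set

$$D_0=\frac{\eta^3\gamma^4(n+2)}{16\omega},\qquad \varsigma^2=\frac{\gamma^2}\omega,\qquad u_*=\varsigma\sqrt{3\eta L},\qquad \delta_*=\frac{\eta\gamma u_*}4 .$$

Then $c_\phi\nu_\eta=\chi(\phi)D_0/\delta_*$.

### D.1 An approximate Itô formula

By (4), the frame velocity of the unrehearsed flow vanishes to first order along the base segment. So $\Pi Q^T-I$ vanishes there to second order. The field $F_A$ is tangent to the segment, so the derivative of $\Pi Q^T$ along $F_A$ also vanishes to second order. It follows that each rehearsal in round $t$ moves $q$ by $\delta_t+\tilde O(\eta^2)$, where

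$$\delta_t=\eta r\,\Pi_t^T[(1-m)u_t+\gamma v_t],\qquad |\delta_t|\le\frac{\eta\gamma}4\max(|u_t|,|v_t|). \tag{19}$$

The bound uses $r\le1/8$ and $1-m\le\gamma$.

**Lemma D.1.** *For every timed schedule and every smooth $f$ on the sphere,*

$$f(q_t)-f(q_0)=D_0\sum_{j<t}\Delta f(q_j)+\sum_{j<t}k_j\nabla f(q_j)\cdot\delta_j+\mathcal M_t+\tilde O(\sqrt\eta+\eta^2B_N), \tag{20}$$

*uniformly in $t\le N$. The martingale $\mathcal M$ has increments $\tilde O(\eta)$. Its conditional variances over any $N'$ consecutive rounds sum to $\tilde O(\eta^3N'+\eta^2B_N)$.*

*Proof.* Let $z_t^0$ be the shape obtained from the same inputs without rehearsal. Let $w_t$ be its distance from the actual shape just before background step $t$. Removing the rehearsals one round at a time and applying Lemma A.1(b) gives

$$w_t=O\Big(\eta\sum_{j\le t}k_je^{-c\eta(t-j)}\Big).$$

Hence $w_t=O(1)$ and $\sum_tw_t=O(B_N)$.

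The background rotation has the form (12), so it is $\tilde O(\eta^{3/2}+\eta w_t)$. This gives the claims about $\mathcal M$. The first term of (12) is centered. Therefore the first two conditional moments of the rotation differ from those at $z_t^0$ by $\tilde O(\eta^2w_t)$. These differences, the cubic Taylor terms and the errors in (19) sum to $\tilde O(\sqrt\eta+\eta^2B_N)$.

The moments at $z_t^0$ satisfy (13), so (14) applies with the actual frames. If no rehearsal occurs during $[t-2\ell,t]$, then $\Pi_t\Pi_{t-\ell}^T$ agrees with its unrehearsed counterpart up to a negligible error. In that case $|\Pi_t-\Pi_{t-\ell}|=\tilde O(\eta)$. At the other $O(\ell B_N)$ times, this distance is $\tilde O(\sqrt\eta)$. So (14) is $\tilde O(\sqrt\eta+\eta^2B_N)$.

Finally, at $\nu=0$ we have $\eta^3D_{1b}=D_0$ for every $b$. The generator acting on functions of $q$ is therefore $D_0\Delta$. ∎

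### D.2 The largest available push

Expanding one round, and using (6) and $J_t=\tilde O(\eta)$, gives

$$\binom{u}{v}_{t+1}=(I-\eta H_t)\binom uv_t+\frac{\eta\mu}{\sqrt{m\omega}}\binom{1-m}\gamma\xi_t^\perp+\epsilon_t. \tag{21}$$

Here $\xi_t^\perp=((\xi_t)_{1b})_b$ has identity covariance. The error $\epsilon_t$ is a martingale difference of size $\tilde O(\eta^{3/2})$ plus a term $\tilde O(\eta^2)$.

Fix $\varepsilon>0$ and put $\lambda=1/(1+\varepsilon)$. Define the convex function

$$\Psi(u)=\exp\big(\lambda|u|^2/(2\eta\varsigma^2)\big),$$

and let $\Psi_t=\Psi(u_t)+\Psi(v_t)$. In the conditional increment of $\Psi_t$, the coupling terms contribute

$$-\eta c_{1b}\,(\nabla\Psi(u)-\nabla\Psi(v))\cdot(u-v)\le0.$$

Each of $u$ and $v$ has its own decay rate at least $\mu$. Its noise variance is at most $\mu^2\gamma^2/(m\omega)\le2\mu\varsigma^2$. By Taylor's formula, the remaining contribution of $u$ is at most

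$$\eta\mu\,\Psi(u)\Big[n-\lambda(1-\lambda)\frac{|u|^2}{\eta\varsigma^2}\Big]+\tilde O(\eta^{3/2})\Psi_t,$$

and the same holds for $v$.

Thus $\mathbb E[\Psi_{t+1}|\mathcal F_t]\le(1-\eta)\Psi_t+O(\eta)$ for the process killed at the first failure of typicality. Its expectation stays bounded, and Markov's inequality gives

$$\mathbb P\big(\max(|u_t|,|v_t|)>(1+\varepsilon)u_*\big)=O(\eta^{3(1+\varepsilon)/2}).$$

Every push is $\tilde O(\eta^{3/2})$, and $k_t\le K$. The rounds in which this event occurs therefore contribute $o(1)$ in expectation to $\sum_tk_t|\delta_t|$. For every timed schedule we obtain

$$\mathbb E\sum_{t<N}k_t|\delta_t|\le(1+\varepsilon)\,\delta_*\,\mathbb EB_N+o(1). \tag{22}$$

### D.3 Lower bounds

For part (iii), apply (20) and (22) to $f(q)=q\cdot a$, which satisfies $\Delta f=-(n-1)f$. The rehearsal terms are $o(1)$ in expectation, so $C_N\to e^{-Td(0)}$.

For part (i), first note that $\chi$ is decreasing. This follows from

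$$1/\chi(\phi)=\int_0^\phi(\cos y-\cot\phi\,\sin y)^{n-2}\,dy.$$

For $\phi'\in(0,\pi)$, let $f_{\phi'}$ be the function of the angle $\vartheta$ from $q_0$ defined by

$$f_{\phi'}(0)=0,\qquad f_{\phi'}'(\vartheta)=\chi(\phi')/\chi(\vartheta).$$

It is smooth away from $-q_0$ and satisfies $\Delta f_{\phi'}=\chi(\phi')$.

Take $\phi'>\phi$, and cut off $f'_{\phi'}$ smoothly in the interior of $(\phi,\phi')$. This gives a smooth $f$ with $0\le f\le\pi$ and $|\nabla f|\le1$. It satisfies $\Delta f=\chi(\phi')$ on a neighborhood of the cap of radius $\phi$. For a confining schedule, (20) and (22) give

$$\pi\ge ND_0\,\chi(\phi')-(1+\varepsilon+o(1))\,\delta_*\,\mathbb EB_N-o(1).$$

Divide by $N\nu_\eta\delta_*$, which tends to $T\gamma^2\sqrt3/(4\sqrt\omega)$. Letting $\varepsilon\downarrow0$ and $\phi'\downarrow\phi$ proves (i).

### D.4 Construction

Fix $\phi_1\in(0,\phi)$ and $\varepsilon\in(0,1/4)$. Let $\hat e_t\in a^\perp$ be the unit vector for which $\Pi_t^T\hat e_t$ points from $q_t$ toward $q_0$. Choose it arbitrarily when $q_t=\pm q_0$. Rehearse once in round $t$ exactly when all of the following hold:

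1. $t$ is a multiple of $\lceil\eta^{-\varepsilon/2}\rceil$.
2. $\angle(q_t,q_0)\in[\phi_1,\phi]$.
3. $\hat e_t\cdot v_t\ge(1-2\varepsilon)u_*$.
4. Fewer than $\eta^{-7/4}$ rehearsals have been made so far.

**Each rehearsal pushes inward.** Condition 1 and (2) give $m-\omega=O(\eta^{\varepsilon/2})$. Define $u^0_0=0$ and

$$u^0_{t+1}=(1-2\omega\eta)u^0_t+2\gamma\eta\,\xi_t^\perp .$$

Subtract this recursion from (21). What remains is a stable recursion with constant coefficients. Its forcing is $\tilde O(\eta^{3/2})(\eta^{\varepsilon/2}+k_t)$ plus a martingale difference of size $\tilde O(\eta^{1+\varepsilon/2})$. Hence

$$|u_t-u_t^0|+|v_t-u_t^0|=\tilde O(\eta^{(1+\varepsilon)/2}). \tag{23}$$

By (19), every rehearsal has inward component at least $(1-3\varepsilon)\delta_*$.

Let $f$ be a smooth function that equals $f_{\phi_1}$ on the cap of radius $\phi$. Since $f'\ge1$ on $[\phi_1,\phi]$, each rehearsal contributes at most $-(1-3\varepsilon)\delta_*$ to (20). By condition 4, the error in (20) is $o(1)$, and Freedman's martingale inequality gives $\mathcal M_N=\tilde O(1)$. It follows that

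$$B_N=\tilde O(\eta^{-3/2}). \tag{24}$$

In particular, condition 4 never blocks a rehearsal, outside an event of negligible probability.

**Opportunities are frequent.** Increase $\ell$ slightly so that it is a multiple of the period in condition 1. Consider the events

$$\mathcal E_t=\{\hat e_{t-\ell}\cdot u_t^0\ge(1-\varepsilon)u_*\}.$$

Given $\mathcal F_{t-\ell}$, the left side is, up to a negligible error, a weighted sum of independent products of two standard normals. The weights are $O(\eta)$, and the total variance is $\eta\varsigma^2(1+o(1))$. Each product has logarithmic moment generating function $-\frac12\log(1-y^2)$. The Gärtner–Ellis theorem, at speed $L$, gives

$$\mathbb P(\mathcal E_t|\mathcal F_{t-\ell})=\eta^{\frac32(1-\varepsilon)^2+o(1)}\ge\eta^{3/2-2\varepsilon}.$$

Put $N'=\lceil\eta^{-3+\varepsilon}\rceil$. Apply the Chernoff bound for adapted indicators within each residue class modulo $\ell$, and take a union bound. Every interval of $N'$ rounds then contains at least a constant times $\eta^{-3/2-\varepsilon/2}$ rounds that satisfy condition 1 and $\mathcal E_t$.

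When condition 2 holds, $|\hat e_t-\hat e_{t-\ell}|=\tilde O(\sqrt\eta)$. By (23), $\mathcal E_t$ then implies condition 3. In view of (24), the angle cannot stay in $[\phi_1,\phi]$ for $N'$ consecutive rounds.

**Confinement.** Over at most $N'$ rounds, (20) and Freedman's inequality show that $f(q_t)$ increases by at most $\tilde O(\eta^{\varepsilon/2}+\eta^{1/8})$. One round moves $q_t$ by $o(1)$, and $f'\ge1$ on $[\phi_1,\phi]$. Hence the angle never exceeds $\phi_1+o(1)$, and the schedule confines $a$.

**Cost.** On the confinement event, $f(q_N)\ge0=f(q_0)$ and $\Delta f(q_t)=\chi(\phi_1)$ for all $t$. Taking expectations in (20) gives

$$(1-3\varepsilon)\,\delta_*\,\mathbb EB_N\le ND_0\,\chi(\phi_1)+o(1).$$

Therefore $\limsup\mathbb EB_N/(N\nu_\eta)\le c_{\phi_1}/(1-3\varepsilon)$. Taking $\phi_1$ close to $\phi$ and $\varepsilon$ small proves (ii). ∎
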